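# Asymptotic invariance of critical power-law banded random matrices under canonical flows that mix position and energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian orthogonal and unitary critical power-law banded random matrices (PLBRM) on an open chain of $N$ equidistant sites, at an arbitrary fixed bandwidth $b$. We first show that, in the eigenbasis of the Hamiltonian, the off-diagonal part of the position operator is again a Gaussian PLBRM with the same $b$, up to a bounded mean-square error per level. Our main result concerns resolvent traces localized in a cell of $n$ sites and energy width $1/n$. We let $N\to\infty$ and then $n\to\infty$, and average the error over the location of the cell. The joint law of these traces then becomes invariant under an infinite-dimensional family of canonical flows mixing position and energy. Such a symmetry is built into ensembles of the Moshe–Neuberger–Shapiro type, whose sites are integrated over. The regular lattice does not possess it, and acquires it only at large scales. The proof is non-perturbative. We do not identify the limiting law or prove that it is non-degenerate, and we do not compute the level compressibility.

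## I. Introduction

### A. Critical ensembles with fixed and with annealed sites

Let $\mathcal H$ be the space of $N\times N$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices, with scalar product $\langle A,B\rangle={\rm Tr}\,AB$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The critical PLBRM [1] has independent centered Gaussian entries with

$$
\mathbb E H_{jj}^2=\frac1\beta,\qquad \mathbb E|H_{jk}|^2=\frac12\,\frac1{1+(j-k)^2/b^2}\quad(j\ne k).\tag{1}
$$

With the position operator $X_0={\rm diag}(1,\dots,N)$, its density is proportional to $e^{-S(X_0,H)}$, where

$$
S(X,H)=\frac\beta2\Big(\|H\|_2^2+b^{-2}\|[X,H]\|_2^2\Big).\tag{2}
$$

The model of Moshe, Neuberger and Shapiro (MNS) [2] has a weight of this form, with a unitary matrix in place of $X$. That matrix is integrated over, so the sites are annealed. In the unitary class the model is exactly solvable. Kravtsov and Muttalib [3] observed that freezing its sites into a regular array gives the PLBRM. With a Hermitian $X$ and Gaussian confinement, the annealed ensemble is Hoppe's two-matrix model [4].

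### B. Earlier comparisons

The level statistics of PLBRM and MNS agree at leading order for $b\gg1$ and for $b\ll1$ [3,5]. Kravtsov, Yevtushenko and Cuevas [6] computed the second virial coefficient of the level compressibility and found that the two models differ at order $b^2$. They left the agreement at small $b$ unexplained, and suggested that PLBRM might be exactly solvable and have a dual description. Recent numerics find a free-fermion surmise accurate over the whole critical line [7]. The rigorous delocalization and universality results of [8] concern large bandwidths.

Two related observations should be mentioned. The Lorentzian band profile is known to be preserved under a parametric change of eigenbasis [9]. An area-preserving symmetry of the annealed commutator model at strong coupling is discussed in [10]. In the present problem $X$ is frozen and $b$ is fixed.

### C. Formulation of the problem and results

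We ask which structures of the annealed ensemble survive when the sites are frozen. The first is the symmetric role of $X$ and $H$ in the commutator.

Let $\lambda_i,\psi_i$ be the eigenvalues and eigenvectors of $H$, the latter taken with independent uniform signs or phases. Define $Y_{ij}$ by

$$
\frac1N\langle\psi_i,X_0\psi_j\rangle=\frac{Y_{ij}}{\sqrt{1+N^2(\lambda_i-\lambda_j)^2/b^2}},\qquad i<j .
$$

**Theorem 1.** *For $\beta=1,2$ and $b>0$, one can couple $Y$ to independent centered Gaussian variables $Z_{ij}$, real or complex according to $\beta$, so that $\mathbb E|Z_{ij}|^2=1/2$, the $Z_{ij}$ are independent of the eigenvalues, and*

$$
\mathbb E\sum_{i<j}|Y_{ij}-Z_{ij}|^2\le C(b)\,N .
$$

This is Eq. (1) again, with $j-k$ replaced by $N(\lambda_i-\lambda_j)$.

The second structure is canonical invariance. A *word* is a product of *letters* $(x-\zeta)^{-1}$ and $(h-z)^{-1}$, where $x,h\in\mathcal H$ and $\zeta,z\notin\mathbb R$. A *local trace* is the real or imaginary part of the trace of a word having at least two letters of each kind. One example is

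$$
\mu={\rm Tr}\,(1+x^2)^{-1}(1+h^2)^{-1}.
$$

A *test function* is $F=\Phi(\mu,\tau_1,\dots,\tau_k)$, where the $\tau_l$ are local traces and $\Phi$ is smooth with compact support.

A *generator* $\varphi$ is a finite real linear combination of real and imaginary parts of traces

$$
{\rm Tr}\;a_1(x)f_1(h)\cdots a_k(x)f_k(h),\qquad k\ge1,
$$

in which each $a_j$ and each $f_j$ is a product of at least three letters. Its flow and bracket are [11]

$$
\dot x=\nabla_h\varphi,\quad \dot h=-\nabla_x\varphi,\qquad
\{\varphi,F\}=\langle\nabla_h\varphi,\nabla_xF\rangle-\langle\nabla_x\varphi,\nabla_hF\rangle .\tag{3}
$$

We write $F^t$ for $F$ composed with the flow at time $t$. For commuting $x$ and $h$, Eq. (3) is an area-preserving flow of the joint eigenvalues.

We evaluate observables in the cell $(c,E)$, that is, at

$$
x=X_0/n-c,\qquad h=n(H-E).
$$

For a fixed $\Lambda>0$ put ${\rm Av}=\frac nN\sum_{c=1}^{\lfloor N/n\rfloor}\int_{-\Lambda}^{\Lambda}dE$.

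**Theorem 2 (Ward identities).** *For the ensemble (1) with $\beta=1,2$ and any $b>0$, every generator and every test function satisfy*

$$
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ {\rm Av}\,\big|\mathbb E\{\varphi,F\}\big|=0 .
$$

**Theorem 3 (finite flows).** *Under the same assumptions, for every real $t$,*

$$
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ {\rm Av}\,\big|\mathbb EF^t-\mathbb EF\big|=0 .
$$

The flow (3) preserves $dx\,dh$ and $[x,h]$, so it preserves the commutator part of the annealed weight exactly. On the lattice it is not a symmetry at any finite $n$. The unit of $x$ is $n$ lattice spacings, and the flow does not preserve the spectrum of $X_0$.

The idea of the proof is that freezing the sites costs only $O(N)$ in relative entropy. If a Ward identity failed at arbitrarily large scales, we could lower this entropy by a fixed amount per site at each of them, without changing $H$. This is impossible. The strategy is modeled on the entropy arguments of Holley and Stroock [12] and of Margulis and Tomanov [13].

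Section II introduces the entropy. Theorems 1, 2 and 3 are proved in Sections III, IV and V, and Section VI describes what remains open. Deterministic estimates for words are collected in the Appendix. Constants $C$ may depend on $b,\Lambda,\varphi,F$, but not on $n$ or $N$.

## II. Entropy relative to the annealed ensemble

Put $K_X=1+b^{-2}{\rm ad}_X^2$, where ${\rm ad}_XZ=[X,Z]$. Let $\gamma_X$ be the centered Gaussian law on $\mathcal H$ with covariance $(\beta K_X)^{-1}$, so that $H$ has law $\gamma_{X_0}$.

Diagonalize $X$ in the measure $e^{-S}dX\,dH$. After a choice of normalization, the ordered eigenvalues $y$ of $X$ and the matrix $\tilde H$ of $H$ in the eigenbasis of $X$ are distributed according to

$$
\prod_{j<k}w(y_j-y_k)\,dy\;\gamma_{{\rm diag}\,y}(d\tilde H),\qquad w(u)=\Big(\frac{u^2}{u^2+b^2}\Big)^{\beta/2}\le1 .\tag{4}
$$

Call the normalized measure $\mathfrak m$. It has infinite mass.

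Given a random pair $(X,H)$, conjugate both matrices by an independent Haar matrix. If the resulting law $P$ has density $f$ with respect to $\mathfrak m$, set

$$
\mathcal E(X,H)=\int f\ln f\,d\mathfrak m .
$$

Otherwise set $\mathcal E=+\infty$. Equivalently, $\mathcal E$ is the entropy of the law of $(y,\tilde H)$ relative to (4), with eigenvectors taken with uniform signs or phases.

Introduce the probability measure

$$
Q=\mathcal Z^{-1}e^{-\beta\|X\|_2^2/2N^2}\,\mathfrak m .
$$

Since $w\le1$, we have $\mathcal Z\le(N\sqrt{2\pi/\beta})^N/N!\le e^{CN}$. Whenever $\|X\|\le2N$, the relative entropy therefore obeys

$$
0\le{\rm KL}(P\,|\,Q)\le\mathcal E(X,H)+CN .\tag{5}
$$

**Lemma 1.** *Let $D\in\mathcal H$ be block diagonal for a partition of $\{1,\dots,N\}$ into intervals, with $\|D\|\le r$. Let $\Omega$ be a symmetric union of blocks $I\times J$. The marginals on $\Omega$ satisfy*

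$$
{\rm KL}\big(\gamma_{X_0}^\Omega\,\big|\,\gamma_{X_0+D}^\Omega\big)\le C_r\sum_{(j,k)\in\Omega}\frac1{1+(j-k)^2}.
$$

*Proof.* Both $K=K_{X_0}$ and $K'=K_{X_0+D}$ preserve every block. Since $\|{\rm ad}_D\|\le2r$, we have $C_r^{-1}K\le K'\le C_rK$. Moreover,

$$
K'-K=b^{-2}\big({\rm ad}_{X_0}{\rm ad}_D+{\rm ad}_D\,{\rm ad}_{X_0}+{\rm ad}_D^2\big).\tag{6}
$$

Use $K\ge1$ and $\|K^{-1/2}{\rm ad}_{X_0}\|\le b$. On $\Omega$, the Hilbert–Schmidt norm of $\Delta=K^{-1/2}(K'-K)K^{-1/2}$ is then at most $C_r$ times that of $K^{-1/2}$. The relative entropy is $\frac12{\rm Tr}(\Delta-\ln(1+\Delta))\le C_r{\rm Tr}\,\Delta^2$. ∎

Now displace the sites without changing $H$. Let $X_*=X_0+{\rm diag}(u_j)$, with the $u_j$ uniform on $[-\frac14,\frac14]$, independent of each other and of $H$. Equation (4) and Lemma 1 give

$$
\mathcal E(X_*,H)=N\ln2-\sum_{j<k}\mathbb E\ln w(y_j-y_k)+\mathbb E\,{\rm KL}(\gamma_{X_0}|\gamma_{X_*})\le CN .\tag{7}
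$$

## III. The position operator in the eigenbasis

Under $Q$, condition on $H$ and work in its eigenbasis. The variables

$$
X_{ij}\big(N^{-2}+b^{-2}(\lambda_i-\lambda_j)^2\big)^{1/2},\qquad i<j,
$$

are then independent, with density proportional to $e^{-\beta|z|^2}$. Let $Y^*$ denote these variables for the pair $(X_*,H)$. By (5), (7) and the chain rule, the conditional law of $Y^*$ given the eigenvalues has mean relative entropy at most $CN$ with respect to this product Gaussian.

Talagrand's inequality [14] states that $W_2^2(\nu,\gamma)\le2\sigma^2{\rm KL}(\nu|\gamma)$ for a product Gaussian $\gamma$ with coordinate variance $\sigma^2$. Here $W_2$ is the quadratic transportation distance. Applied conditionally on the eigenvalues, it gives variables $Z$ as in Theorem 1 with $\mathbb E\sum|Y^*_{ij}-Z_{ij}|^2\le CN$.

Finally, with $D=X_*-X_0$,

$$
\sum_{i<j}|Y_{ij}-Y_{ij}^*|^2\le b^{-2}\|[D,H]\|_2^2+N^{-2}\|D\|_2^2 .
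$$

The right side has mean $O(N)$, because $\mathbb E\|H\|_2^2\le CN$. This proves Theorem 1. ∎

For example, let $\mathcal S$ be any set of level pairs selected by the eigenvalues. Then

$$
\mathbb E\Big|\sum_{\mathcal S}|Y_{ij}|^2-\tfrac12|\mathcal S|\Big|\le C\big(N+\sqrt{N\,\mathbb E|\mathcal S|}\big).
$$

Thus the squared matrix elements of the current $i[H,X_0]$ average to the bare value $b^2/2$ over any such family of many more than $N$ pairs with separations much larger than $1/N$.

## IV. Ward identities

### A. The lowest entropy accessible at fixed $H$

Let $s(N,r)$ be the infimum of $\mathcal E(X',H)/N$ over all random $X'\in\mathcal H$ with $\|X'-X_0\|\le r$. The matrix $X'$ may depend on $H$ and on additional randomness. Put

$$
s(r)=\liminf_{N\to\infty}s(N,r),\qquad s_\infty=\lim_{r\to\infty}s(r).
$$

The function $s(r)$ is non-increasing. By (5) and (7) it is bounded for $r\ge\frac14$, so $s_\infty$ is finite.

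We say that $X'=X_0+D$ is of *type $(r,\ell)$* if three conditions hold:

- $\|D\|\le r$;
- $D$ is block diagonal for consecutive intervals of length $\ell$, the last possibly shorter;
- $D$ and the diagonal blocks of $H$ are jointly independent of the off-diagonal blocks of $H$.

**Lemma 2.** *For every $\eta>0$ there are $r,\ell$ such that, for all large $N$, some $X'$ of type $(r,\ell)$ has $\mathcal E(X',H)\le N(s_\infty+\eta)$.*

*Proof.* Choose $r_0\ge1$ with $s(r_0)<s_\infty+\eta/2$. For arbitrarily large $\ell$ there is a coupling of size $\ell$, with displacement at most $r_0$, whose entropy is at most $\ell(s_\infty+\eta/2)$.

Use translated independent copies of this coupling in the full blocks, and use $X_*$ in the remaining block. Add to each block an independent multiple of the identity, uniform on $[0,1]$. This does not increase the entropy of a block, by convexity and the translation invariance of (4). The result is of type $(r,\ell)$ with $r=r_0+1$.

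First order the eigenvalues $y_j$ only within each block, and use (4) as the reference measure on this larger domain. The entropy is the sum of the block entropies and two further terms.

The first is $-\sum\mathbb E\ln w(y_j-y_k)$, summed over pairs in different blocks. Weyl's inequality gives $|y_j-j|\le r$. The uniform shifts integrate the logarithmic singularity of $\ln w$. Each summand is therefore at most $C_r(j-k)^{-2}$.

The second is the conditional relative entropy of the off-diagonal blocks of $\tilde H$. By convexity it can only increase if we also condition on the eigenvectors of $X'$. It is then bounded by Lemma 1. The two terms together are at most $C_r(1+N/\ell)\ln\ell$.

Now sort all the eigenvalues. A sorted position at distance more than $2r+1$ from every block boundary belongs to a known block. Hence sorting is at most $M$-to-one on the support of our law, with $\ln M\le C_r(1+N/\ell)$. It preserves the reference density. The inequality

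$$
\Big(\sum_{i\le M}f_i\Big)\ln\sum_{i\le M}f_i\le\sum_{i\le M}f_i\ln f_i+\Big(\sum_{i\le M}f_i\Big)\ln M
$$

shows that sorting adds at most $\ln M$ to the entropy. Taking $\ell$ large, and then $N$ large, proves the lemma. ∎

### B. A displacement that lowers the entropy

In the rest of this section we use the global variables $x=X/n$ and $h=nH$. In these variables

$$
S=\tfrac\beta2\big(n^{-2}\|h\|_2^2+b^{-2}\|[x,h]\|_2^2\big).
$$

Fix $e_0\in[0,1)$. Label the cells by $\alpha=(c,e)$, where $1\le c\le N/n$, $e\in e_0+\mathbb Z$ and $|e|\le n\Lambda$. There are at most $CN$ cells. A subscript $\alpha$ means evaluation at $(x-c,h-e)$.

For deterministic signs $\sigma_\alpha$, define

$$
V=\sum_\alpha\sigma_\alpha F_\alpha\nabla_h\varphi_\alpha,\qquad
W=-\sum_\alpha\sigma_\alpha F_\alpha\nabla_x\varphi_\alpha .
$$

Let $\mathcal J$ be the derivative of $V$ with respect to $x$, an operator on $\mathcal H$. We prove in the Appendix that, **for all** $x,h\in\mathcal H$,

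$$
\|V\|+\|\mathcal J\|\le C,\qquad \|W\|_2^2+\|[V,h]\|_2^2+{\rm Tr}\,\mathcal J^*\mathcal J\le CN .\tag{8}
$$

Set

$$
\delta_xV={\rm div}_xV-\langle\nabla_xS,V\rangle,\qquad \delta_hW={\rm div}_hW-\langle\nabla_hS,W\rangle .
$$

**Lemma 3.** *There is $t_0>0$, independent of $n$, $N$ and $X'$, with the following property. Let $X'$ be bounded and have finite entropy, and put $x'=X'/n$. For $0<t\le t_0$, the matrix $X''=X'+tnV(x',h)$ satisfies*

$$
\mathcal E(X'',H)\le\mathcal E(X',H)-t\,\mathbb E\,\delta_xV(x',h)+Ct^2N .
$$

*Proof.* Choose $t_0$ so that $t_0\|\mathcal J\|\le\frac12$. At fixed $h$, the map $x\mapsto x+tV$ is then a diffeomorphism of $\mathcal H$. It commutes with simultaneous conjugation of $x$ and $h$. A change of variables gives

$$
\mathcal E(X'',H)-\mathcal E(X',H)=\mathbb E\big[S(x'+tV,h)-S(x',h)-\ln\det(1+t\mathcal J)\big].
$$

The difference of actions equals $t\langle\nabla_xS,V\rangle+\frac{\beta t^2}{2b^2}\|[V,h]\|_2^2$. Also

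$$
\ln\det(1+t\mathcal J)\ge t\,{\rm Tr}\,\mathcal J-t^2{\rm Tr}\,\mathcal J^*\mathcal J .
$$

Now apply (8). ∎

Invariance of $\varphi$ under conjugation gives $[\nabla_h\varphi,h]+[\nabla_x\varphi,x]=0$. Hence $[V,h]+[x,W]=0$. Together with ${\rm div}_x\nabla_h\varphi={\rm div}_h\nabla_x\varphi$, this yields the pointwise identity

$$
\delta_xV+\delta_hW=\sum_\alpha\sigma_\alpha\{\varphi,F\}_\alpha-\beta n^{-2}\langle h,W\rangle .\tag{9}
$$

By (8), the last term has mean absolute value $O(N/n)$.

At the lattice point $x_0=X_0/n$, Gaussian integration by parts gives $\mathbb E\,\delta_hW=0$. Theorem 2 is therefore the Schwinger–Dyson equation for a variation of $X$, although $X$ is not an integration variable in (1).

### C. Insensitivity to microscopic rearrangements of the sites

**Lemma 4.** *If $X'$ is of type $(r,\ell)$ and $n\ge n_0(r,\ell)$, then, uniformly in $N$, $e_0$ and the signs,*

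$$
\Big|\mathbb E\,\delta_xV(x',h)-\sum_\alpha\sigma_\alpha\mathbb E\{\varphi,F\}_\alpha(x_0,h)\Big|\le C_{r,\ell}\,Nn^{-1/4}.
$$

*Proof.* Constants in this proof may depend on $r$ and $\ell$. We have $\|x'-x_0\|\le r/n$. By (A3) below, the values of $\mu_\alpha$ at $x'$ and $x_0$ are comparable. Only cells with $\mu_\alpha\le C$ contribute, and in such a cell $F_\alpha$ and $\{\varphi,F\}_\alpha$ change by $O(1/n)$. In view of (9), it suffices to show that

$$
|\mathbb E\,\delta_hW(x',h)|\le CNn^{-1/4}.\tag{10}
$$

Let $d_{IJ}$ be the distance between the intervals $I$ and $J$. Call the block $I\times J$ *near* if $d_{IJ}\le\sqrt n$, and *far* otherwise. Split $\delta_hW$ accordingly. Both $K=K_{X_0}$ and $K'=K_{X'}$ respect this splitting, and $\nabla_hS(x',h)=\beta n^{-2}K'h$.

*Step 1: the derivative of $W$.* For one cell, the $h$-derivative of $F\nabla_x\varphi$ consists of the rank-one operator $\nabla_x\varphi\otimes\nabla_hF$ and boundedly many terms

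$$
Z\mapsto F\,pZq,\qquad p=a(x)P,\quad q=P'a'(x).
$$

Here $a$ and $a'$ are products of $i\ge1$ and $j\ge1$ position letters, with $i+j\ge4$. The words $P$ and $P'$ begin and end with energy letters. At most one of them is a single letter.

Write $G=(h-e-{\rm i})^{-1}$ and define

$$
\rho_I=\max_{k\in I}|k/n-c-{\rm i}|^{-1},\qquad m_I={\rm Tr}\,1_I|G|^2,\qquad v_I={\rm Tr}\,1_I|G| .
$$

Note that $m_I\le v_I$. A word $P$ with at least two letters has the form $GBG$ with $\|B\|\le C$, so $\|P_{II}\|_1\le Cm_I$. For a single letter, $\|P_{II}\|_1\le Cv_I$. Position letters are block diagonal, and their $I$th block has norm at most $C\rho_I$.

We have $\rho_I\le1$ and $\rho_J/\rho_I\le C(1+d_{IJ}/n)$. Using $i+j\ge4$, we obtain

$$
\|p_{II}\|_1\|q_{JJ}\|_1\le C\Big(1+\frac{d_{IJ}}n\Big)\rho_I^2\rho_J^2\,(m_Iv_J+v_Im_J).\tag{11}
$$

The resolvent identity shows that ${\rm Tr}\,p_{II}\,{\rm Tr}\,q_{JJ}$ changes between $x_0$ and $x'$ by at most $C/n$ times the right side of (11).

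In a contributing cell, $\sum_I\rho_I^2m_I\le C\mu_\alpha\le C$. For the other factor we use spectral averaging [15]. Since $H_{kk}$ has a bounded density and is independent of the other entries, the mean spectral measure of $H$ at site $k$ has a bounded density. It follows that

$$
\mathbb E\,\mu_\alpha(x_0,h)\le C,\qquad \mathbb E\sum_I\rho_I^2v_I\le C\ln n .\tag{12}
$$

For $\beta=2$, traces of operators on $\mathcal H$ may be computed on the space of all complex matrices. The compression of $Z\mapsto pZq$ to the block $I\times J$ is $Z\mapsto p_{II}Zq_{JJ}$. Its trace norm is the left side of (11).

For $\beta=1$ the trace is one half of this expression plus one half of a transposition term, $Z\mapsto p_{IJ}Z^Tq_{IJ}$. The trace norms of the transposition terms sum to at most $\ell\|p\|_2\|q\|_2\le C$. The rank-one term also has trace norm at most $C$. By (A3), both change by $O(1/n)$ between $x_0$ and $x'$.

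*Step 2: far blocks.* Condition on $X'$ and on the near entries of $H$. The far entries retain their original Gaussian law. Integration by parts shows that the far part of $\mathbb E\,\delta_hW$ equals

$$
\mathbb E\,{\rm Tr}\big[(1-K^{-1}K')\,\Pi_{\rm far}\,\partial_hW\big],
$$

where $\Pi_{\rm far}$ is the projection on the far blocks.

By (6), the norm of $1-K^{-1}K'$ on a far block is at most $C/d_{IJ}$. On such a block,

$$
d_{IJ}^{-1}(1+d_{IJ}/n)\le2n^{-1/2}.
$$

Step 1 therefore bounds the far contribution by $Cn^{-1/2}\ln n$ per cell.

*Step 3: near blocks.* On $I\times J$ we have

$$
\|K'\|\le C(1+d_{IJ})^2,\qquad \mathbb E\|H_{IJ}\|_2^2\le C(1+d_{IJ})^{-2}.
$$

Summing over the near blocks gives $\mathbb E\|\Pi_{\rm near}K'H\|_2^2\le CNn^{3/2}$. By (8),

$$
\mathbb E\big|\langle\nabla_hS,\Pi_{\rm near}W\rangle\big|\le Cn^{-1}(Nn^{3/2})^{1/2}N^{1/2}=CNn^{-1/4}.\tag{13}
$$

This holds both at $x'$ and at $x_0$.

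At $x_0$, integration by parts shows that the mean of the near part of ${\rm div}_hW$ equals $\mathbb E\langle\nabla_hS,\Pi_{\rm near}W\rangle$. It is therefore bounded by (13). By Step 1, moving from $x_0$ to $x'$ changes this mean by at most $Cn^{-1}\ln n$ per cell.

Adding the near and far estimates proves (10). ∎

### D. Proof of Theorem 2

Take $\sigma_\alpha$ to be the sign of $\mathbb E\{\varphi,F\}_\alpha(x_0,h)$, and put

$$
\mathcal D_{n,N}=\frac1N\sum_\alpha\big|\mathbb E\{\varphi,F\}_\alpha(x_0,h)\big| .
$$

Fix $0<\eta<t_0^2$ and take $X'$ from Lemma 2. Apply Lemma 3 with $t=\sqrt\eta$. By Lemma 4,

$$
\frac{\mathcal E(X'',H)}N\le s_\infty+\eta-\sqrt\eta\,\mathcal D_{n,N}+C\eta+C_{r,\ell}\,n^{-1/4}.
$$

The constant $C$ is independent of $r$ and $\ell$, because (8) holds for all matrices.

On the other hand, $\|X''-X_0\|\le r+Cn$. At fixed $n$ and for all large $N$, the definition of $s_\infty$ gives

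$$
\frac{\mathcal E(X'',H)}N\ge s(N,r+Cn)\ge s_\infty-\eta .
$$

Consequently,

$$
\limsup_{n\to\infty}\ \limsup_{N\to\infty}\ \sup_{e_0}\mathcal D_{n,N}\le C\sqrt\eta .
$$

Let $\eta\to0$. The integral of $\mathcal D_{n,N}$ over $e_0\in[0,1)$ is ${\rm Av}\,|\mathbb E\{\varphi,F\}|$, so Theorem 2 follows. ∎

## V. Finite flows

Fix $\varphi$, $F$ and $t$. Choose a finite set of spectral parameters, closed under complex conjugation, containing $\pm{\rm i}$ and all the parameters of $\varphi$ and $F$. Consider all words $w$ over this set with at least two letters of each kind, and let $T=({\rm Tr}\,w)_w$. One coordinate of $T$ is $\mu$. The Appendix gives $|T_w|\le A^{|w|}\mu$, where $|w|$ is the length of $w$ and $A\ge1$ is a constant.

Along the flow, $T$ satisfies a linear system $\dot T=LT$. The row $w$ of $L$ involves only words of length at most $|w|+p$, for a fixed $p\ge1$, and has absolute sum at most $C|w|$. Hence

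$$
|(L^kT)_w|\le C^kA^{|w|+kp}\,\mu\prod_{j<k}(|w|+jp).\tag{14}
$$

In particular, $|\dot\mu|\le C\mu$. Taylor's formula now gives $T(u)=e^{uL}T(0)$ for $|u|\le u_0$, where $u_0>0$ does not depend on $w$.

Let $\mathcal K$ be the closure, in the product topology, of all vectors $T$ arising from finite matrices. The sets $\mathcal K\cap\{\mu\le M\}$ are compact, and the series converges uniformly on them in each coordinate. The flow therefore extends continuously to $\mathcal K$, first for short times and then for all times by iteration.

Suppose that Theorem 3 fails. Since $F$ is bounded, $|\mathbb EF^t-\mathbb EF|$ then stays above a positive constant on a set of cells of measure bounded below, along a sequence $n\to\infty$ with arbitrarily large $N$. By Theorem 2, Markov's inequality and a diagonal choice, we can pick cells in these sets along which

$$
\mathbb E\{\varphi,F'\}\to0
$$

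for every $F'$ in a countable $C^1$-dense family of test functions of $T$.

By (12), the laws of $T$ in these cells are tight. A subsequential limit $\nu$ satisfies $\int\mu\,d\nu<\infty$ and

$$
\int\{\varphi,F'\}\,d\nu=0\tag{15}
$$

for all test functions $F'$ of $T$.

Equation (15) extends to smooth functions of finitely many coordinates that are bounded together with their first derivatives. To see this, multiply by a smooth cutoff in $\mu/M$ and let $M\to\infty$. All the resulting brackets are dominated by $C\mu$.

For $|u|\le u_0$, apply (15) to $F'$ evaluated on the partial sums of $e^{uL}T$. By (14) and dominated convergence,

$$
\frac d{du}\int(F')^u\,d\nu=0 .
$$

Thus $\nu$ is invariant for short times, and hence for all times. The function $F^t$ is bounded and continuous on $\mathcal K$, so $\mathbb EF^t-\mathbb EF\to0$ along our subsequence. This contradiction proves Theorem 3. ∎

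## VI. Conclusions and Discussion

In the annealed ensemble, the Ward identities for variations of $X$ hold because the sites are integrated over. We have shown that the regular lattice satisfies the canonical identities (3) at large scales, for every bandwidth and in both the orthogonal and unitary classes. This is a non-perturbative sense in which freezing the sites is forgotten. Theorem 1 gives a complementary statement at finite $N$: the position operator becomes a Gaussian power-law matrix on the energy levels.

These results fall short of the exact solution envisaged in [6]. Three steps are missing.

1. We have not proved that the local traces continue to fluctuate as $n\to\infty$, although this is expected at criticality. If they became deterministic, Theorems 2 and 3 would constrain only their limiting values. Theorem 1 is not subject to this proviso.
2. Our cells are much smaller than the sample. Statistics on the scale of the mean level spacing require an extension to $n\sim N$.
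3. We have not shown that the Ward identities have a unique solution at a given density of states.

In particular, we do not decide whether the level statistics of PLBRM coincide with those of MNS at some matched coupling.

## Appendix: Bounds for words

Put $R_c=(x-c-{\rm i})^{-1}$ and $G_e=(h-e-{\rm i})^{-1}$. Every letter in the cell $(c,e)$ is $R_c$ or $G_e$ times a bounded function of the same matrix. We have

$$
\sum_c|R_c|^2\le C,\qquad \sum_e|G_e|^2\le C,\qquad \|R_cG_e\|_2^2=\|G_eR_c\|_2^2=\mu_\alpha .
$$

Call a word *mixed* if it contains letters of both kinds. A fixed mixed word $w$ satisfies

$$
\|w_\alpha\|_2^2\le C\mu_\alpha,\qquad \sum_\alpha w_\alpha w_\alpha^*\le C,\qquad \sum_\alpha w_\alpha^*w_\alpha\le C .\tag{A1}
$$

The first bound uses one adjacent pair of unlike letters. For the second, suppose that $w$ starts with energy letters, and write $w_\alpha=f(h-e)G_eR_cB_\alpha$ with $f$ and $B_\alpha$ bounded. Sum first over $c$ and then over $e$. The remaining cases are symmetric.

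The row $(G_e)_e$ and the column $(R_c)_c$ are bounded operators. Hence, for arbitrary matrices $Z_{ec}$,

$$
\Big\|\sum_{c,e}G_eZ_{ec}R_c\Big\|_2^2\le C\sum_{c,e}\|Z_{ec}\|_2^2 .\tag{A2}
$$

The same inequality holds with $R$ and $G$ interchanged. It also holds for operators on the space of matrices, with $G_e$ and $R_c$ acting by left or right multiplication.

A cyclic word with at least two letters of each kind contains two disjoint adjacent pairs of unlike letters. Therefore $|{\rm Tr}\,w_\alpha|\le A^{|w|}\mu_\alpha$.

If $\|x'-x\|\le\varepsilon\le1$, the resolvent identity gives

$$
\tfrac14\mu_\alpha\le\mu_\alpha'\le4\mu_\alpha,\qquad
\|w'_\alpha-w_\alpha\|_2\le C\varepsilon\sqrt{\mu_\alpha},\qquad
|\tau'_\alpha-\tau_\alpha|\le C\varepsilon\mu_\alpha .\tag{A3}
$$

Here $w$ is a mixed word, $\tau$ is a local trace, and primes denote evaluation at $x'$. The insertion of $x'-x$ occurs between two position letters, so it does not break any of the adjacent pairs used above.

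We now prove (8). All sums may be restricted to cells with $\mu_\alpha\le C$. Gradients of local traces are linear combinations of words, including reversed and conjugated ones.

**The fields.** Each word in $\nabla_h\tau$ begins and ends with an energy letter and contains at least two position letters. It is therefore a product $pq$ of two mixed words. The same is true of the words in $\nabla_x\tau$. By (A1),

$$
\|V\|\le C,\qquad \|V\|_2^2+\|W\|_2^2\le CN .
$$

Also $|{\rm Tr}(Zp_\alpha q_\alpha)|\le C\sqrt{\mu_\alpha}\,\|Zp_\alpha\|_2$. This gives

$$
\sum_{\alpha:\ \mu_\alpha\le C}|\langle Z,\nabla\tau_\alpha\rangle|^2\le C\|Z\|_2^2\tag{A4}
$$

for either gradient.

**The commutator.** The matrix $[\nabla_h\varphi,h]$ is a linear combination of terms $[u,f_j(h)]$, where $u$ is the rest of the cyclic word. Both $uf_j$ and $f_ju$ start with at least three letters of one kind and end with at least three of the other kind. Remove one letter from each end. The remaining word is mixed, so (A1) and (A2) give $\|[V,h]\|_2^2\le CN$.

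**The Jacobian.** One part of $\mathcal J$ is $\sum_\alpha\sigma_\alpha\nabla_h\varphi_\alpha\otimes\nabla_xF_\alpha$. By (A4), its operator norm is at most $C$ and its squared Hilbert–Schmidt norm is at most $CN$.

The other part is a finite sum of maps

$$
Z\mapsto\sum_\alpha\sigma_\alpha F_\alpha\,p_\alpha Zq_\alpha .
$$

Here $p$ starts with an energy letter and ends with a position letter, and $q$ does the reverse. The Cauchy–Schwarz inequality and (A1) give

$$
\Big|\sum_\alpha\sigma_\alpha F_\alpha{\rm Tr}(Z'p_\alpha Zq_\alpha)\Big|\le C\|Z'\|_2\|Z\|_2 ,
$$

which bounds the operator norm.

For the Hilbert–Schmidt norm, recall that differentiation splits a run of at least three letters into two runs of total length at least four. We can therefore remove one energy letter from an outer end of $pZq$, and one position letter adjacent to $Z$, while leaving two mixed words $\tilde p$ and $\tilde q$. The map $Z\mapsto\tilde pZ\tilde q$ has Hilbert–Schmidt norm $\|\tilde p\|_2\|\tilde q\|_2\le C$. The operator form of (A2) now gives ${\rm Tr}\,\mathcal J^*\mathcal J\le CN$. This completes the proof of (8). ∎
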